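# A Converse Representer Theorem for Fuzzy Set-Valued Data: From Equivariance and Unbiasedness to Weighted Means

Claude

*Autonomous unpublished manuscript*

**Abstract** M-estimators and trimmed means of fuzzy set-valued data are weighted means of the observations. This paper shows that, in dimension $p\ge2$, that form is forced. Every continuous location estimator on the space of fuzzy vectors which is translation equivariant and unbiased under symmetry (in the Hilbert space sense) is a weighted mean of the observations, up to a shift by a vector. The weights may depend on the sample, but not on the membership level or the direction. The same holds for compact convex sets when $p\ge3$, and both thresholds are sharp. It follows that the best cellwise breakdown point of such estimators of fuzzy vectors is exactly $\lceil n/p\rceil/n$. At compactly supported samples with independent shapes, one outlier breaks each of them down in every $L^q$ metric with $q>2$. The sample mean is the only one which is permutation invariant and acts level by level. Finally, for $p\ge 2$, translation equivariance alone limits the Tukey depth that an estimator can guarantee to $1/n$.

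**Keywords** Robust location · Representer Theorem · Finite sample breakdown point · Random fuzzy sets · Minkowski summands

**Mathematics Subject Classification (2020)** 62G35 · 62G86 · 52A20

## 1 Introduction

Support functions embed fuzzy set-valued data into a convex cone of a Hilbert space. A Hilbert-valued location estimator can therefore be applied to such data, provided that its value stays in the cone. This is automatic for trimmed means (Cuesta-Albertos and Fraiman, 2006, Colubi and González-Rodríguez, 2015). For M-estimators it follows from the Representer Theorem of Kim and Scott (2012), which writes them as weighted means of the data (see Sinova et al., 2016, 2018). On this basis, Sinova et al. (2021) extended both families to $p$-dimensional fuzzy data and established their equivariance and robustness.

For fuzzy numbers there is a second route to robustness. The 1-norm median of Sinova et al. (2012) takes the median of each endpoint of each level. It can discard one part of an observation and keep the rest, which a weighted mean cannot do. For $p\ge2$, the pointwise median of support functions need not be a support function (González-De La Fuente et al., 2023, Example 3.3). That excludes one construction, but leaves open what other estimators there are.

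The aim of this paper is to answer that question for continuous estimators which are translation equivariant and unbiased under symmetry. When $p\ge2$, all of them are weighted means up to a shift. No loss function or estimating equation is assumed. Hence the limitations of M-estimators and trimmed means that come from weighting whole observations cannot be removed by any construction with these three properties.

The closest characterizations we know of rest on equivariance under all nonsingular linear maps. Together with continuity, it singles out the mean of real vectors (Obenchain, 1971, see also Dudley, 2006) and, with an identity axiom, Minkowski addition (Gardner et al., 2013). No such equivariance is assumed here, and our class contains robust estimators. For compact convex sets, our proof adapts arguments on Minkowski summands due to Shephard (1963) and Padrol and Poullot (2025). The fuzzy case, which includes the plane, uses a different argument based on the nesting of the levels.

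Section 2 gives the setting and the conditions on the estimators. The converse Representer Theorem and the role of the dimension are treated in Section 3, and the consequences for robustness in Section 4. Section 5 contains an example and Section 6 some closing comments. All proofs are in the supplementary material that follows Section 6.

## 2 The fuzzy setting

### 2.1 The space $\mathcal F_c^2(\mathbb R^p)$

Let $\mathcal K_c(\mathbb R^p)$ be the class of nonempty compact convex sets, with the Hausdorff metric $d_H$, and let $B$ be the closed unit ball. A **fuzzy vector** $\tilde U$ is a map $\mathbb R^p\to[0,1]$ whose levels $\tilde U_\alpha=\{\tilde U\ge\alpha\}$, $\alpha\in(0,1]$, belong to $\mathcal K_c(\mathbb R^p)$. Its **support function** is
$$s_{\tilde U}(\alpha,u)=\max_{x\in\tilde U_\alpha}\langle u,x\rangle,\qquad \alpha\in(0,1],\ u\in\mathbb R^p .$$
Support functions are exactly the functions which are sublinear in $u$, and nonincreasing and left-continuous in $\alpha$. Sums and products by nonnegative scalars are defined levelwise, and correspond to the same operations on support functions. Sets and points are identified with their indicator functions.

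Let $\mathbb H_2$ be the $L^2$ space of the uniform probability on $(0,1]\times\mathbb S^{p-1}$. We work in
$$\mathcal F=\mathcal F_c^2(\mathbb R^p)=\{\tilde U:s_{\tilde U}\in\mathbb H_2\},\qquad D(\tilde U,\tilde V)=\|s_{\tilde U}-s_{\tilde V}\|_{\mathbb H_2}.$$
The mid/spread metrics of Trutschnig et al. (2009) are within constant factors of $D$, so our results apply to them too. The corresponding $L^q$ distance, possibly infinite, is denoted by $D_q$. In particular, $D_\infty(\tilde U,\tilde V)=\sup_\alpha d_H(\tilde U_\alpha,\tilde V_\alpha)$. Continuity refers to $D$ unless stated otherwise.

The **marginal** $\pi_j\tilde U$ is the fuzzy number obtained by projecting the levels on the $j$th axis. The maps $\pi_j$ are continuous, because $D$ and the $L^2$ Hausdorff metric define the same topology (see Sinova et al., 2021, Section 2.1).

### 2.2 Random fuzzy sets and location estimators

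Only random fuzzy vectors with finitely many values will be needed. Their Aumann-type mean $\tilde E$ is the sum of the values weighted by their probabilities. We call $\mathcal X$ **symmetric** about $\tilde C\in\mathcal F$ if $s_{\mathcal X}-s_{\tilde C}$ and $s_{\tilde C}-s_{\mathcal X}$ have the same distribution in $\mathbb H_2$.

**Definition 1** Fix $n\ge2$. A **location estimator** is a map $T:\mathcal F^n\to\mathcal F$. It is **regular** if it is continuous and satisfies the following conditions.

- **(E)** *Translation equivariance.* $T(\tilde x_1+\tilde U,\dots,\tilde x_n+\tilde U)=T(\tilde{\mathbf x})+\tilde U$ for every sample $\tilde{\mathbf x}=(\tilde x_1,\dots,\tilde x_n)$ and every $\tilde U\in\mathcal F$.
- **(U)** *Unbiasedness under symmetry.* $\tilde E\,T(\mathcal X_1,\dots,\mathcal X_n)=\tilde C$ whenever the $\mathcal X_i$ are independent copies of a random fuzzy vector with finitely many values which is symmetric about $\tilde C$.

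Two related conditions will be useful.

- **(R)** *Reflection equivariance.* If $\tilde x_i+\tilde y_i=\tilde Z$ for all $i$, then $T(\tilde{\mathbf x})+T(\tilde{\mathbf y})=\tilde Z$.
- **(S)** *Summand property.* For every $\tilde{\mathbf x}$ there are $c>0$ and $\tilde W\in\mathcal F$ such that $T(\tilde{\mathbf x})+\tilde W=c\,(\tilde x_1+\dots+\tilde x_n)$.

**Proposition 1** *Condition (R) implies (E) and (U), and (U) implies (S).*

*Remark 1* Condition (R) is the usual requirement that a Hilbert-valued location estimator commute with the maps $x\mapsto z-x$. The following estimators satisfy it.

- The sample mean, which is continuous.
- The trimmed mean, with ties between optimal subsamples resolved by averaging. It is continuous near every sample with a unique optimal subsample.
- Any M-estimator with a continuous nondecreasing loss whose minimizer is always unique. The minimizer lies in the convex hull of the sample, which reflections map isometrically. Compactness of the set of weights gives continuity.
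- For $p=1$, the 1-norm median, whose support function is the pointwise (midpoint) median of the $s_{\tilde x_i}$. It is continuous.

## 3 The converse Representer Theorem

**Theorem 1** *Let $p\ge2$ and $n\ge2$. There is a dense set of samples $\tilde{\mathbf x}\in\mathcal F^n$ at which every location estimator $T$ satisfying (E) and (U) can be written as*
$$T(\tilde{\mathbf x})=\sum_{i=1}^n w_i\cdot\tilde x_i+t,\qquad w_i\ge0,\quad\sum_{i=1}^nw_i=1,\quad t\in\mathbb R^p. \tag{1}$$
*Such an estimator also has the form (1)*

*i) at every sample at which it is continuous;*

*ii) at every sample at which it is continuous from $D_\infty$ to $D$, provided that the maps $\alpha\mapsto(\tilde x_i)_\alpha$ are uniformly $d_H$-continuous.*

*In particular, a regular estimator has the form (1) at every sample.*

*Remark 2* The proof uses (U) only through (S). Since (1) implies (S), a continuous translation equivariant estimator has the form (1) everywhere if, and only if, it satisfies (S). The proof also applies to estimators defined only on compactly supported fuzzy vectors.

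*Remark 3* The shift cannot be omitted. Let $c(\tilde U)=p\int u\,s_{\tilde U}(\alpha,u)$ be the generalized Steiner point. Moving the sample mean so that its Steiner point is the coordinatewise median of the $c(\tilde x_i)$ gives a regular estimator. For the three unit coordinate vectors of $\mathbb R^3$ it returns the origin.

*Remark 4* Condition (U) cannot be replaced by equivariance under the spatial reflection $\tilde U\mapsto(-1)\cdot\tilde U$, which underlies the symmetry considered by Sinova et al. (2021). The levelwise convex hull of the union of the data is continuous, satisfies (E) and commutes with all linear maps, but is not of the form (1).

Nor can continuity be dropped from the last assertion. Take the pointwise median of the $s_{\tilde x_i}$ when their differences do not depend on $u\in\mathbb S^{p-1}$, and the mean otherwise. This estimator satisfies (R). For $n\ge3$ it violates (1) at the sample in the proof of Proposition 2 i), with balls in place of intervals.

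### 3.1 Compact convex sets and the role of the dimension

Definition 1 also makes sense for maps $\mathcal K_c(\mathbb R^p)^n\to\mathcal K_c(\mathbb R^p)$, with all fuzzy vectors replaced by sets and $D$ by $d_H$. Theorem 1 does not cover these maps, since they need not extend to fuzzy data.

**Theorem 2** *Let $p\ge3$ and $n\ge2$. There is a dense set of samples in $\mathcal K_c(\mathbb R^p)^n$ at which every estimator on $\mathcal K_c(\mathbb R^p)$ satisfying (E) and (U) has the form (1). Such an estimator also has the form (1) at each of its continuity points.*

**Proposition 2** *Regular estimators which are not of the form (1) exist*

*i) on $\mathcal F_c^2(\mathbb R)$, for every $n\ge3$;*

*ii) on $\mathcal K_c(\mathbb R^2)$, for every $n\ge2$.*

Thus, in the plane, convexity alone does not force the representation, but convexity and nesting together do.

### 3.2 Translation equivariance without further conditions

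The Tukey depth of $\tilde U$ in a sample (González-De La Fuente et al., 2022) is the infimum over $(\alpha,u)$ of
$$\frac1n\min\Big(\#\{i:s_{\tilde x_i}(\alpha,u)\le s_{\tilde U}(\alpha,u)\},\ \#\{i:s_{\tilde x_i}(\alpha,u)\ge s_{\tilde U}(\alpha,u)\}\Big).$$
Translation equivariant estimators can guarantee depth $1/2$ for fuzzy numbers, and $1/(p+1)$ for real vectors (Donoho and Gasko, 1992). Nothing similar is possible for fuzzy vectors, even if continuity and unbiasedness are given up.

**Theorem 3** *Let $p\ge2$ and $n\ge3$. There is a sample in $\mathcal F^n$ at which every location estimator satisfying (E) has Tukey depth at most $1/n$.*

This is no better than the guarantee obtained by returning the first observation.

## 4 Robustness properties of regular estimators

The finite sample breakdown point $\mathrm{fsbp}(T,\tilde{\mathbf x},d)$ is the least fraction of observations whose replacement can make the $d$-distance to $T(\tilde{\mathbf x})$ arbitrarily large (Donoho and Huber, 1983).

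**Definition 2** A sample has **independent shapes** if $\sum_ic_is_{\tilde x_i}(\alpha,u)\equiv\langle t,u\rangle$ and $\sum_ic_i=0$ imply $c_1=\dots=c_n=0$.

At such a sample the coefficients in (1) are unique. For $p\ge2$ these samples form an open dense set (see the proof of Theorem 6).

### 4.1 Breakdown in stronger metrics

At compactly supported samples of fuzzy numbers, the 1-norm median has breakdown point $\lfloor(n+1)/2\rfloor/n$ in all the metrics $D_q$ at once. Sinova et al. (2021) reach this value for $D$ in every dimension. The next result shows that, for regular estimators, their conclusion cannot be extended to any $q>2$.

**Theorem 4** *Let $p\ge2$, and let $\tilde{\mathbf x}$ have compact supports and independent shapes. If $T$ satisfies (E) and (U) and is continuous on a neighbourhood of $\tilde{\mathbf x}$, then*
$$\mathrm{fsbp}(T,\tilde{\mathbf x},D_q)=1/n\qquad\text{for every }q\in(2,\infty].$$

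### 4.2 Cellwise contamination

Answers to $p$ items on a fuzzy rating scale form a **product sample**, $\tilde x_i=\tilde x_{i1}\times\dots\times\tilde x_{ip}$, where the $\tilde x_{ij}$ are fuzzy numbers. Contamination may then affect single answers, as in Alqallaf et al. (2009). The **cellwise breakdown point** is the least $m/n$ such that replacing up to $m$ answers to each item can make the estimate unbounded in $D$.

For real vectors, the coordinatewise median attains $\lfloor(n+1)/2\rfloor/n$, whereas estimators confined to the affine hull of the data cannot exceed $\lceil n/p\rceil/n$ (Raymaekers and Rousseeuw, 2024, see also Hubert et al., 2026). Theorem 1 makes their contamination pattern effective against every regular estimator of fuzzy vectors.

**Theorem 5** *Let $p\ge2$. At every product sample, the cellwise breakdown point of every regular estimator is at most $\lceil n/p\rceil/n$. This value is attained at every product sample by the regular estimator*
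$$T^*(\tilde{\mathbf x})=\sum_{i=1}^nw_i\cdot\tilde x_i,\qquad w_i\propto\max\{0,\,1+\min_l d_l-d_i\},\qquad d_i=\sum_{j=1}^pD(\pi_j\tilde x_i,\tilde M_j),$$
*where $\sum_iw_i=1$ and $\tilde M_j$ is the 1-norm median of $\pi_j\tilde x_1,\dots,\pi_j\tilde x_n$.*

### 4.3 Levelwise and itemwise estimators

Let $\Lambda$ be a marginal $\pi_j$, or the map $\tilde U\mapsto\tilde U_\alpha$ for one $\alpha\in(0,1]$. We call $T$ **$\Lambda$-local** if $\Lambda T(\tilde{\mathbf x})$ depends only on $\Lambda\tilde x_1,\dots,\Lambda\tilde x_n$.

**Theorem 6** *Let $p\ge2$ and let $T$ be regular.*

*i) If $T$ is $\Lambda$-local, then $\mathrm{fsbp}(T,\tilde{\mathbf x},D)=1/n$ whenever $\Lambda\tilde x_1,\dots,\Lambda\tilde x_n$ have independent shapes.*

*ii) If $T$ is permutation invariant and local for two different levels, then $T$ is the sample mean.*

A regular estimator which always resists one outlier must therefore let its core depend on the lower levels of the data, and its estimate for one item depend on more than the answers to that item.

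## 5 Illustrative example

Consider an artificial questionnaire with $p=10$ items on the scale $[0,10]$ and $n=30$ respondents. Each respondent answers nine items with the trapezoidal number $\mathrm{Tra}(4,5,5,6)$ and one item with the whole interval $[0,10]$. Each item receives three of these vague answers.

The 1-norm median of every item is $\mathrm{Tra}(4,5,5,6)$, whose core is a point. Now let $T$ be any regular estimator, and let $W_j$ be the total weight in (1) of the respondents who were vague about item $j$. Then
$$\pi_jT(\tilde{\mathbf x})=(1-W_j)\cdot\mathrm{Tra}(4,5,5,6)+W_j\cdot[0,10]+t_j .$$
The lengths of the ten cores add up to $10\sum_jW_j=10$, exactly as for the sample mean. The estimator can redistribute this imprecision among the items, but cannot reduce it. In particular, the itemwise median, although well defined on product samples, has no regular extension to $\mathcal F_c^2(\mathbb R^{10})$.

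## 6 Concluding Remarks

In dimension at least two, a regular estimator of fuzzy vectors consists of a rule for weighting whole observations and a rule for shifting the result. This justifies the use of weighted means, and it turns their limitations into limitations of the entire class.

The results concern estimators defined on all fuzzy vectors, or on all compactly supported ones, which satisfy the conditions exactly. They do not apply to estimators defined only on a restricted family of shapes, such as products. It remains open how much can be gained by allowing a small bias or a small failure of equivariance.

## SUPPLEMENTARY MATERIAL: Proofs

### Proof of Proposition 1

Given $\tilde{\mathbf x}$, put $\tilde Z=\sum_i\tilde x_i$ and $\tilde y_i=\sum_{l\ne i}\tilde x_l$, so that $\tilde x_i+\tilde y_i=\tilde Z$.

Assume (R). Then $T(\tilde x_1+\tilde U,\dots,\tilde x_n+\tilde U)+T(\tilde{\mathbf y})=\tilde Z+\tilde U=T(\tilde{\mathbf x})+\tilde U+T(\tilde{\mathbf y})$, and cancellation gives (E). If $\mathcal X$ is symmetric about $\tilde C$, then $s_{\mathcal Y_i}=2s_{\tilde C}-s_{\mathcal X_i}$ defines a sample with the same law as $(\mathcal X_i)$. The two estimates add up to $2\tilde C$, and taking expectations gives (U).

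Assume (U), and choose $\mathcal X$ uniformly from the list $\tilde x_1,\dots,\tilde x_n,\tilde y_1,\dots,\tilde y_n$. It is symmetric about $\frac12\tilde Z$, and the sample $\tilde{\mathbf x}$ has some probability $q>0$. Hence $\frac12\tilde Z=q\,T(\tilde{\mathbf x})+\tilde W$, where $\tilde W\in\mathcal F$ collects the other terms of the expectation. Dividing by $q$ gives (S). ∎

### Two transfer rules

A function on $\mathbb R^p$ is *piecewise linear* if it is linear on each cone of a complete fan of pointed polyhedral cones. The $(p-1)$-dimensional cones are the *walls*, and the *kink* across a wall is the jump of the normal derivative. Such a function is convex exactly when all its kinks are nonnegative.

A *step sample* is given by *bands* $I_m=(\alpha_{m-1},\alpha_m]$, with $0=\alpha_0<\dots<\alpha_M=1$, such that $s_{\tilde x_i}(\alpha,\cdot)=f_i^m$ for $\alpha\in I_m$, and such that the *differences* $\varphi_i^m=f_i^m-f_1^m$ are piecewise linear. Write $\varphi^m=(\varphi_1^m,\dots,\varphi_n^m)$ and
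$$\gamma=s_{T(\tilde{\mathbf x})}-s_{\tilde x_1}.$$

**Lemma 1** *Let $T$ satisfy (E), let $\tilde{\mathbf x}$ be a step sample, and let $u^*\ne0$ and $\alpha\in I_m$.*

*a) If $\varphi^m$ is linear near $u^*$, then $\gamma(\alpha,\cdot)$ is convex near $u^*$.*

*b) If $\varphi^m(u^*)=\varphi^{m+1}(u^*)$ and $\alpha'\in I_{m+1}$, then $\gamma(\alpha,u^*)\ge\gamma(\alpha',u^*)$.*

*If $T$ also satisfies (S), then $\gamma(\alpha,\cdot)$ is the same function $\gamma^m$ for all $\alpha\in I_m$, it is linear near $u^*$ in a), and equality holds in b).*

*Proof* Suppose that $\psi^1,\dots,\psi^M$ are such that every $\psi^l+\varphi_i^l$ is sublinear and, for fixed $i$, nonincreasing in $l$. These functions define a step sample $\tilde{\mathbf x}'$ with $\tilde x_i+\tilde x_1'=\tilde x_i'+\tilde x_1$. By (E), $T(\tilde{\mathbf x})+\tilde x_1'=T(\tilde{\mathbf x}')+\tilde x_1$, that is,
$$s_{T(\tilde{\mathbf x}')}(\alpha,\cdot)=\gamma(\alpha,\cdot)+\psi^l\qquad(\alpha\in I_l). \tag{2}$$

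It suffices to construct the $\psi^l$ on a block of consecutive bands. Indeed, let $h$ be the support function of a polytope with $0$ in its interior, chosen linear near $u^*$. Use $f_1^l$ after the block, $\psi^l+Rh$ on the block, and $f_1^l+R'\|\cdot\|$ before it, with first $R$ and then $R'$ large. Adding $Rh$ does not affect the properties used below.

a) Take a fan on whose cones $\varphi^m$ is linear. There is no kink across the walls containing $u^*$. For any other wall $\sigma$, separation gives $z$ with $\langle z,\cdot\rangle>0$ on $\sigma\setminus\{0\}$ and $\langle z,u^*\rangle<0$. Let $\nu\ne0$ be normal to $\sigma$ and so short that $|\langle\nu,u^*\rangle|<-\langle z,u^*\rangle$. The function
$$\psi_\sigma(u)=\max\{0,\ \langle z,u\rangle+|\langle\nu,u\rangle|\}$$
is sublinear and piecewise linear. It vanishes near $u^*$ and has kink $2\|\nu\|$ along $\sigma$. Let $\psi^m$ be a large multiple of $\sum_\sigma\psi_\sigma$. Then every $\psi^m+\varphi_i^m$ has nonnegative kinks, so it is sublinear. Since $\psi^m$ is linear near $u^*$, (2) proves a).

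b) Let $L$ be a Lipschitz constant of all the $\varphi_i^m-\varphi_i^{m+1}$, which vanish on the ray $\mathbb R_+u^*$. Put
$$\psi^{m+1}=f_1^m+f_1^{m+1},\qquad\psi^m=\psi^{m+1}+L\,\mathrm{dist}(\cdot,\mathbb R_+u^*).$$
The distance to a convex cone is sublinear, so $\psi^m+\varphi_i^m$ and $\psi^{m+1}+\varphi_i^{m+1}$ are sublinear. The first dominates the second, with equality at $u^*$. Since $\psi^m(u^*)=\psi^{m+1}(u^*)$, (2) proves b).

Finally, assume (S). In a), $s_{T(\tilde{\mathbf x}')}(\alpha,\cdot)$ and another convex function have a sum which is linear near $u^*$, so both are linear there. In b), $s_{T(\tilde{\mathbf x}')}(\cdot,u^*)$ and another nonincreasing function have a sum with equal values at $\alpha$ and $\alpha'$, so each has equal values there. The latter argument, applied to $\tilde{\mathbf x}$, gives constancy on the bands. ∎

### Loops of polytopes

The aim is to make every linear relation among the data hold for the estimate as well. Lemma 1 only transfers relations between neighbouring directions. We shall reach the others by moving the facets slightly from one level to the next.

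Let $p\ge2$. Consider a simple polytope with facet normals $u_1,\dots,u_N$, not necessarily of unit length, whose facets $1,\dots,p$ meet at a vertex. Cut off this vertex by a nearby hyperplane with normal $u_0=u_1+\dots+u_p$. The result is simple. Let $\Delta$ be the family of the $p$-subsets of $\{0,\dots,N\}$ that index the facets at its vertices. Two indices are *adjacent* if they lie in a common member of $\Delta$. The adjacency graph is connected.

A *configuration* is a matrix $V$ with rows $(u_j,b_{j1},\dots,b_{jn})$, $0\le j\le N$, such that each
$$P_i(V)=\{x:\langle u_j,x\rangle\le b_{ji}\text{ for all }j\}$$
is a simple polytope whose vertices have the members of $\Delta$ as their sets of active constraints. The normals $u_j$ are now allowed to vary. Configurations form an open set, on which $P_i(V)$ is continuous. The support function of $P_i(V)$ equals $b_{ji}$ at $u_j$, and it is linear on each cone generated by $\{u_j:j\in J\}$, $J\in\Delta$.

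Let $\bar V$ be the matrix with rows
$$\bar v_j=(u_j,\ b_{j2}-b_{j1},\dots,b_{jn}-b_{j1})\in\mathbb R^{p+n-1}.$$
We call $V$ *neutral* if $\bar v_0=\bar v_1+\dots+\bar v_p$. The *length* of a step from $V$ to $V'$ is $\max_id_H(P_i(V),P_i(V'))$.

A band $I_m$ of a step sample *carries* $V$ if its levels are $P_i(V)+rB$, with $r\ge0$ independent of $i$. If $T$ satisfies (E) and (S), Lemma 1 a) shows that $\gamma^m$ is then linear on each of the above cones. It is therefore determined by the column vector $\Gamma=(\gamma^m(u_j))_{j=0}^N$.

**Lemma 2** *Let $V$ be neutral. There are finite sequences of configurations $V=V^0,V^1,\dots,V^L=V$, of arbitrarily small total length, with the following property. If $T$ satisfies (E) and (S), and consecutive bands of a step sample carry $V^0,\dots,V^L$, then there is one $z\in\mathbb R^{p+n-1}$ such that $\Gamma^l=\bar V^lz$ for all $l$.*

*Proof* **Step 1. Neutral configurations.** At a neutral configuration, the $p$ cones around $u_0$ subdivide the cone generated by $u_1,\dots,u_p$, and the differences are linear on this larger cone. By Lemma 1 a),
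$$\Gamma_0=\Gamma_1+\dots+\Gamma_p. \tag{3}$$

**Step 2. Slides.** For $j\ne k$, let $E_{jk}(\tau)$ be the elementary matrix which adds $\tau$ times row $k$ to row $j$. Call it a *slide* if $j$ and $k$ are adjacent. Suppose that two consecutive bands carry $V'$ and $V''=E_{jk}(\tau)V'$, where $E_{jk}(\tau)$ is a slide. We claim that
$$\Gamma''=E_{jk}(\tau)\,\Gamma'. \tag{4}$$
For $l\ne j$, the differences on the two bands agree at $u'_l=u''_l$, so Lemma 1 b) gives $\Gamma''_l=\Gamma'_l$.

If $\tau\ge0$, the vector $u_j''=u_j'+\tau u_k'$ lies in a cone of $V'$ containing $u'_j$ and $u'_k$. By linearity on that cone, the differences on the two bands agree at $u_j''$. Lemma 1 b) and the linearity of $\gamma$ on the same cone give $\Gamma_j''=\Gamma_j'+\tau\Gamma_k'$. If $\tau<0$, exchange the roles of the two bands.

**Step 3. Commutators.** For distinct indices $0,k,j$, elementary matrices satisfy the Steinberg relation
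$$E_{0k}(\sigma)E_{kj}(\tau)E_{0k}(-\sigma)E_{kj}(-\tau)=E_{0j}(\sigma\tau).$$
Use it with $|\sigma|=|\tau|=\sqrt{|\eta|}$, and argue by induction on the graph distance from $0$ to $j$. Every $E_{0j}(\eta)$ is then a product of slides whose number does not depend on $\eta$ and whose parameters tend to $0$ with $\eta$.

**Step 4. Testing a relation.** Suppose that $\sum_{j=1}^Nc_j\bar v_j=0$, and put $G=\prod_{j=1}^NE_{0j}(\eta c_j)$. For small $\eta\neq0$, Step 3 leads from $V$ to $GV$ through configurations, one slide at a time. Append a last step from $GV$ to $V$. The total length tends to $0$ with $\eta$.

Since $G\bar V=\bar V$, the configurations $GV$ and $V$ have the same normals and the same differences. By Lemma 1 b), the last step leaves $\Gamma$ unchanged. By (4), the whole loop turns $\Gamma$ into $G\Gamma$. Thus it fixes $\Gamma_1,\dots,\Gamma_N$ and adds $\eta\sum_jc_j\Gamma_j$ to $\Gamma_0$. As (3) holds at both ends,
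$$\sum_{j=1}^Nc_j\Gamma_j=0,$$
and $\Gamma$ returns to its initial value.

Concatenate these loops for a basis of the relations among $\bar v_1,\dots,\bar v_N$. Then $\Gamma_1^0,\dots,\Gamma_N^0$ satisfy all those relations, so $\Gamma_j^0=\langle\bar v_j,z\rangle$ for some $z$ and all $j\ge1$. By (3) this also holds for $j=0$. Every step preserves the identity $\Gamma=\bar Vz$. ∎

### Proof of Theorem 1

Fix $\tilde{\mathbf x}$ and $\varepsilon\in(0,1)$. We construct a step sample $\tilde{\mathbf y}$ with
$$(\tilde x_i)_{\min(\alpha+\varepsilon,1)}\subset(\tilde y_i)_\alpha\subset(\tilde x_i)_\alpha+\varepsilon B\qquad(0<\alpha\le1), \tag{5}$$
at which every $T$ satisfying (E) and (S) has the form (1).

**Step 1. Polytopes.** Take an integer $K\ge2/\varepsilon$. Put $A_i^k=(\tilde x_i)_{k/K}$ for $1\le k\le K$, and $A_i^{K+1}=A_i^K$. Finitely many convex bodies can be approximated simultaneously by simple polytopes with a common normal fan (Schneider, 2014, Section 2.4). Apply this to the bodies $A_i^k+\rho_kB$, where $\varepsilon/2>\rho_1>\dots>\rho_{K+1}>0$. We obtain such polytopes $Q_i^k$ with
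$$A_i^k\subset\operatorname{int}Q_i^k,\qquad Q_i^k\subset\operatorname{int}\big(A_i^k+\tfrac\varepsilon2B\big),\qquad Q_i^{k+1}\subset\operatorname{int}Q_i^k. \tag{6}$$
After small truncations of corresponding vertices, we may assume that they have $N\ge p+n$ facets. Let $u_1,\dots,u_N$ be the normals, numbered so that the first $p$ facets meet at a vertex. Let $b^k\in\mathbb R^{N\times n}$ collect the support values of $Q_1^k,\dots,Q_n^k$. Then $b^k>b^{k+1}$ entrywise.

**Step 2. Stations.** The matrices $b$ giving $n$ polytopes with this normal fan form an open convex set. Subdivide the segments $[b^k,b^{k+1}]$ so finely that the coordinate box between any two consecutive points lies in this set. Perturb all these points, including the $b^k$, so that their entries are algebraically independent over the field generated by the coordinates of the $u_j$. A small perturbation preserves (6), the strict inequalities and the condition on the boxes.

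Pass from each point to the next by lowering one entry at a time. To each matrix visited, add the row
$$u_0=u_1+\dots+u_p,\qquad b_{0i}=b_{1i}+\dots+b_{pi}-\delta,$$
with one small $\delta>0$. This gives a finite sequence of neutral configurations, called *stations*, along which the polytopes decrease. For small $\delta$, the $i$th polytope of a station between $b^k$ and $b^{k+1}$ contains $A_i^{k+1}$ in its interior and lies in $A_i^k+\frac\varepsilon2B$.

At each station, any $N-1$ of the rows $\bar v_1,\dots,\bar v_N$ span $\mathbb R^{p+n-1}$. Indeed, any $N-1$ facet normals of a polytope span $\mathbb R^p$, and $N-1\ge p+n-1$. Hence some minor of order $p+n-1$ is a nonzero polynomial in the $b_{ji}$, and algebraic independence prevents it from vanishing.

**Step 3. The sample.** Replace each station by a loop from Lemma 2, and call the resulting sequence $V^1,\dots,V^M$. Let $e_m$ be the length of the step from $V^m$ to $V^{m+1}$ if it belongs to a loop, and let $e_m=0$ otherwise. Put $r_m=\sum_{m\le l<M}e_l$. The sets $P_i(V^m)+r_mB$ decrease with $m$, and they will be the successive levels of $\tilde y_i$.

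Divide $((k-1)/K,k/K]$ into bands for the loops of the stations from $b^k$ to $b^{k+1}$, excluding the last station unless $k=K$. If the loops are short enough, these levels lie between $A_i^{k+1}$ and $A_i^k+\varepsilon B$. This gives (5).

**Step 4. The representation.** Lemma 2 provides a vector $z$ for each loop. From one station to the next, $N-1$ of the rows $1,\dots,N$ are unchanged. By Lemma 1 b), so are the corresponding coordinates of $\Gamma$. Since these rows span $\mathbb R^{p+n-1}$, the vector $z$ is the same for all loops.

Write $z=(t,w_2,\dots,w_n)$ and $w_1=1-\sum_{i\ge2}w_i$. On every band, $\gamma^m$ and $\langle t,\cdot\rangle+\sum_{i\ge2}w_i\varphi_i^m$ agree at the normals and are linear on the cones, so they coincide. Therefore
$$s_{T(\tilde{\mathbf y})}=\sum_{i=1}^nw_is_{\tilde y_i}+\langle t,\cdot\rangle .$$
For each $i$, some step between stations lowers an entry $b_{ji}$. At that step $r_m$ does not change, so only the level of $\tilde y_i$ changes, and its support value at $u_j$ strictly decreases. The support value of $T(\tilde{\mathbf y})$ cannot increase, whence $w_i\ge0$.

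**Step 5. Limits.** Let $\varepsilon\to0$. By (5), $s_{\tilde y_i}(\alpha,u)\to s_{\tilde x_i}(\alpha,u)$ whenever $s_{\tilde x_i}(\cdot,u)$ is continuous at $\alpha$, hence almost everywhere. On the sphere the convergence is dominated by $|s_{\tilde x_i}(\alpha,u)|+|s_{\tilde x_i}(1,u)|+1$. Thus $\tilde{\mathbf y}\to\tilde{\mathbf x}$ in $D$, which proves density. If the levels are uniformly continuous, (5) also gives convergence in $D_\infty$.

In both cases i) and ii), then, $T(\tilde{\mathbf y})\to T(\tilde{\mathbf x})$. Along a subsequence the weights converge, hence so do the shifts, and (1) holds at $\tilde{\mathbf x}$. ∎

### Proof of Theorem 2

Proposition 1 and Lemma 1 a), with a single band, hold for sets with the same proofs. The limiting argument is also unchanged, so it suffices to find a dense set of samples at which (1) is forced.

Step 2 below is the triangle and parallelogram argument for sums of polytopes in general position (compare Padrol and Poullot, 2025, Section 4.3). We give the polytopes one common edge vector, which will force the weights to add up to one.

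**Step 1. The sample.** Fix orthogonal nonzero vectors $u^*$ and $d$, with $d$ short. Approximate the $i$th set by the convex hull of finitely many points, with nonempty interior. Near a highest point in the direction $u^*$, add two strictly higher points $a_i$ and $a_i+d$. Perturb the $a_i$ and the original points independently by small random vectors with densities, keeping $d$ fixed.

Let $P_i$ be the resulting convex hull and $f_i$ its support function. Its face in the direction $u^*$ is the *special* edge $[a_i,a_i+d]$. All other edges are *ordinary*. Since $p\ge3$, the following hold almost surely:

- (G1) each $P_i$ is simplicial;
- (G2) no ordinary edge of $P_i$ is parallel to a subspace spanned by at most two edge directions of the other polytopes;
- (G3) $d$ is not parallel to a triangular face of any $P_i$ with three ordinary edges.

Let $P=\sum_iP_i$, and let $g$ be the support function of $T(P_1,\dots,P_n)$. By (S), $g$ is linear on the normal cone of each vertex $v$ of $P$, with gradient $G(v)$, say. For an edge $[v,v']$, continuity and convexity give $G(v')-G(v)=\lambda(v'-v)$ with a *factor* $\lambda\ge0$. Summing around a two-dimensional face shows that the three sides of a triangle have equal factors, and so do opposite sides of a parallelogram.

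**Step 2. Ordinary edges.** The face of $P$ in a given direction is the sum of the faces of the $P_i$ in that direction. By (G2), an edge of $P$ is either a translate (a *copy*) of one ordinary edge, or a translate of a sum of special edges.

The normal cones of the copies of an ordinary edge $e$ of $P_i$ subdivide the normal cone of $e$. A generic segment joining two of them stays in the relative interior of the latter, and passes from one to the next through normal cones of two-dimensional faces of $P$. Such a face is $e+F$, where $F$ is a sum of faces of the other polytopes. By (G2), $F$ is a segment, so the face is a parallelogram. Hence all copies of $e$ have one factor $\lambda_e$.

Now take a triangular face of $P_i$ with ordinary edges. Its normal cone contains the normal cone of a two-dimensional face of $P$. By (G2) and (G3), that face is a translate of the triangle. Hence the three edges have equal factors.

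The graph of the vertex figure at a vertex of $P_i$ is 2-connected (Balinski, 1961). Its nodes are the edges at that vertex, and its arcs are the triangles there. Discarding the special edge and the triangles containing it removes one node with its incident arcs, or at most one arc. The graph stays connected, so all ordinary edges at the vertex have equal factors. The graph of $P_i$ without the special edge is connected too. Thus all ordinary edges of $P_i$ have one factor $w_i\ge0$.

**Step 3. Special edges.** The function $g-\sum_iw_if_i$ has no kink across the walls of the copies of ordinary edges. Every other wall lies in $d^\perp$, so this function is linear on each side of $d^\perp$. No special edge is contained in the lowest face of its polytope in the direction $u^*$. The function is therefore also linear near $-u^*\in d^\perp$, and its two pieces agree:
$$g=\sum_iw_if_i+\langle t,\cdot\rangle.$$
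Near $u^*$ we have $f_i(u)=\langle a_i,u\rangle+\max\{0,\langle d,u\rangle\}$, so the differences $f_i-f_1$ are linear there. By Lemma 1 a), so is $g-f_1$. This forces $\sum_iw_i=1$. ∎

### Proof of Proposition 2

i) The 1-norm median is regular by Remark 1. Take $n$ bands, and let $\tilde x_i$ have on the $m$th band the centred interval of radius $n-m+\mathbf 1\{m=i\}$. There the median has radius $n-m$, whereas (1) gives radius $n-m+w_m$. These cannot agree for all $m$.

ii) The area measure $\mu_K$ of a planar compact convex set is additive and weakly continuous in $K$. Every finite measure on $\mathbb S^1$ with $\int u\,d\mu=0$ is the area measure of exactly one set with a prescribed Steiner point (Schneider, 2014, Chapters 4 and 8). This set depends continuously on the measure and the point, by the Blaschke selection theorem.

Put $\nu=\mu_{K_1}-\mu_{K_2}$ and $(h_1,h_2,h_3)=(\cos2\theta,\sin2\theta,\cos6\theta)$. With indices modulo 3, define
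$$z_k=\int h_k(u)\,u\,d\nu(u),\qquad c_k=\det(z_{k+1},z_{k+2}),\qquad h=\frac{\sum_kc_kh_k}{2(1+\sum_k|c_k|)}.$$
Since $\sum_kc_kz_k=0$ and $|h|\le\frac12$, the measure $(\frac12+h)\mu_{K_1}+(\frac12-h)\mu_{K_2}$ is an area measure. Let $T(K_1,\dots,K_n)$ be the corresponding set whose Steiner point is the midpoint of those of $K_1$ and $K_2$. This estimator is continuous. Reflection changes the sign of $\nu$ and leaves $h$ unchanged, so (R) holds.

Take $d\mu_{K_1}=(1+\cos3\theta)\,d\theta$ and $K_2=\dots=K_n=B$. Then $z_1=(\pi/2,0)$, $z_2=(0,-\pi/2)$ and $z_3=0$, so $h$ is a nonzero multiple of $\cos6\theta$. Representation (1) would require $h$ to be constant. ∎

### Proof of Theorem 3

Let $u_j=(1,j,0,\dots,0)$ and $a_m=u_1+\dots+u_m$, and let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. Choose piecewise linear maps $\chi^1,\dots,\chi^n:\mathbb R^p\to\mathbb R^n$, depending only on the first two coordinates, such that:

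- $\chi^m(u_j)=e_j$ for $j\ge m$;
- for $m\ge2$, $\chi^m(a_{m-1})=e_1+\dots+e_{m-1}$, and $\chi^m$ is linear on the cone generated by $a_{m-1}$ and $u_m$.

This is possible because $a_{m-1},u_m,\dots,u_n$ have increasing slopes. It follows that $\chi^m(a_m)=e_1+\dots+e_m$.

Let $h$ be the sum of the functions $|\langle\nu,\cdot\rangle|$ over unit normals $\nu$ of all the walls involved. For large $R$, the functions
$$f_i^m=\kappa^m+\chi_i^m,\qquad\kappa^m=Rh+R(n-m)\|\cdot\|,$$
define a step sample with $n$ bands. Put $\delta^m=s_{T(\tilde{\mathbf x})}(\alpha_m,\cdot)-\kappa^m=\gamma(\alpha_m,\cdot)+\chi_1^m$.

For $m\ge2$, Lemma 1 a) makes $\delta^m$ convex on the segment $[a_{m-1},u_m]$. Homogeneity and Lemma 1 b) then give
$$\delta^m(a_m)\le\delta^m(a_{m-1})+\delta^m(u_m)\le\delta^{m-1}(a_{m-1})+\delta^1(u_m).$$
Consequently $\delta^n(a_n)\le\sum_j\delta^1(u_j)$.

All the $\chi_i^n(a_n)$ equal 1. If $\delta^n(a_n)<1$, the depth is therefore 0. Otherwise $\delta^1(u_j)\ge1/n$ for some $j$, while $\chi_i^1(u_j)=0$ for every $i\ne j$. The depth is then at most $1/n$. ∎

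### Proof of Theorem 4

Let $(w,t)$ be the unique coefficients in (1) at $\tilde{\mathbf x}$, and take $i$ with $w_i>0$. Fix $\kappa\in(2,q)$. Let $\tilde Z_R$ have level $RB$ for $\alpha\le R^{-\kappa}$, and $\{0\}$ above. As $R\to\infty$,
$$D(\tilde Z_R,0)=R^{1-\kappa/2}\to0,\qquad D_q(\tilde Z_R,0)=R^{1-\kappa/q}\to\infty.$$
Replace $\tilde x_i$ by $\tilde x_i+\tilde Z_R$. For large $R$, Theorem 1 writes the new estimate as $\sum_lw_l^R\tilde x_l+w_i^R\tilde Z_R+t^R$. Continuity and uniqueness give $(w^R,t^R)\to(w,t)$. The term $w_i^R\tilde Z_R$ is thus unbounded in $D_q$, and the others are bounded. ∎

### Proof of Theorem 5

Let $\omega(\tilde U)$ be the average of $s_{\tilde U}$ over $(0,1]\times\mathbb S^{p-1}$. It is linear, nonnegative, monotone under inclusion and invariant under shifts, and $\omega(\tilde U)\le D(\tilde U,0)$.

With $\lceil n/p\rceil$ replacements per item, one answer of every observation can be changed to $[-R,R]$. Each observation then has $\omega\ge cR$, where $c>0$ depends only on $p$. By (1), so does any regular estimate, which proves the upper bound.

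The numbers $d_i$ are continuous and invariant under reflection of the sample, and at least one unnormalized weight equals 1. Hence $T^*$ is continuous and satisfies (R).

Let $m<\lceil n/p\rceil$, so that $2m\le pm<n$, and replace up to $m$ answers per item. Each $s_{\tilde M_j}$ stays between the pointwise extremes of the original answers, and at least one observation is untouched. Therefore $\min_ld_l$ stays bounded. Observations with positive weight have $d_i<1+\min_ld_l$, so their marginals are bounded. Being products, they are bounded in $D$, and so is $T^*$. ∎

### Proof of Theorem 6

i) Applying $\Lambda$ to (1) shows that the weights are determined by $\Lambda\tilde x_1,\dots,\Lambda\tilde x_n$ when these have independent shapes. Choose $\tilde Z$ with $\Lambda\tilde Z=\{0\}$ and $\omega(\tilde Z)>0$. For a marginal, take a segment on another axis. For the level $\alpha$, take levels $B$ up to $\alpha/2$ and $\{0\}$ above. Adding $R\tilde Z$ to one observation of positive weight leaves the weights unchanged, and makes $\omega(T)\to\infty$.

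ii) Let the levels be $\alpha<\beta$, and let $\mathcal G$ be the set of samples whose $\beta$-levels have independent shapes. Pairwise nonparallel segments $L_1,\dots,L_n$ have independent shapes. For any $\tilde{\mathbf x}$, the sample $(\tilde x_i+\varepsilon L_i)_i$ lies in $\mathcal G$ for all but finitely many $\varepsilon>0$, because the relevant Gram determinant is a polynomial in $\varepsilon$ with nonzero leading coefficient. Thus $\mathcal G$ is dense. So is the larger set of samples with independent shapes, which is open by continuity of Gram determinants in $\mathbb H_2$.

On $\mathcal G$, the pair $(w,t)$ depends only on the $\beta$-levels. Given $\tilde{\mathbf x},\tilde{\mathbf x}'\in\mathcal G$, take $R$ so large that $L_i+RB$ contains $(\tilde x_i)_\beta$ and $(\tilde x'_i)_\beta$. Let $\tilde y_i$ have level $L_i+RB$ up to $\alpha$ and $(\tilde x_i)_\beta$ above, and define $\tilde y_i'$ likewise. Locality at $\beta$, at $\alpha$ and again at $\beta$ shows that $\tilde{\mathbf x}$, $\tilde{\mathbf y}$, $\tilde{\mathbf y}'$ and $\tilde{\mathbf x}'$ have the same pair $(w,t)$.

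By continuity, (1) holds everywhere with this one pair. Condition (U) for a constant random fuzzy vector gives $t=0$, and permutation invariance gives $w_i=1/n$. ∎
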